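# Step-Size Limits of the Inertial Shadow Douglas-Rachford Splitting Algorithm for Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial shadow Douglas-Rachford algorithm is studied for minimizing the sum of a proper lower semicontinuous convex function and a convex function with $L$-Lipschitz gradient in a Hilbert space, assuming that a minimizer exists. For non-decreasing inertial parameters in $[0,0.99]$, weak convergence is guaranteed exactly when the step size satisfies $\lambda L<1/2$. This does not extend to all inertia below one: we construct two intersecting polytopes in $\mathbb R^5$ on which the algorithm cycles at $\lambda L=0.499$ when the inertia is close enough to one. The example is within one percent of the best possible. Indeed, $\lambda L<0.4944$ gives convergence for all non-decreasing nonnegative parameters with limit below one, and it gives the rate $o(1/n^2)$ for the parameters $(n-1)/(n+c-1)$ with $c>3$.

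**Keywords:** Convex minimization; inertial algorithm; periodic counterexample; shadow Douglas-Rachford splitting algorithm; step size

## 1. Introduction and preliminaries

In what follows, $H$ denotes a real Hilbert space. We write $J_A=(Id+A)^{-1}$ for the resolvent of a maximally monotone operator $A$, and $\operatorname{prox}_g=J_{\partial g}$. The projection onto a closed convex set $K$ is $\Pi_K$, its normal cone is $N_K$, and its indicator function is $\iota_K$. For any sequence, $\Delta v_n:=v_n-v_{n-1}$.

Let $A$ be maximally monotone, and let $B$ be monotone and $L$-Lipschitz with $L>0$. To solve $0\in(A+B)(x)$, Fan, Qin and Tan [1] added an inertial term of Moudafi–Oliny type [2] to the shadow Douglas-Rachford algorithm of Csetnek, Malitsky and Tam [3]. From $x_0,x_1\in H$, their method computes

$$
\text{(ISDR)}\qquad
\begin{cases}
p_n=J_{\lambda A}\big(x_n+\alpha_n(x_n-x_{n-1})-\lambda B(x_n)\big),\\
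x_{n+1}=p_n-\lambda\big(B(x_n)-B(x_{n-1})\big).
\end{cases}\tag{1.1}
$$

Theorem 2.1 of [1] asserts weak convergence when $(\alpha_n)$ is non-decreasing, $\alpha_1=0$, $0\le\alpha_n\le\alpha<1$ and $\lambda L<1/(3(1+\alpha))$. For general monotone operators this assertion fails once $\alpha\ge1/3$ (Remark 4.2), and we do not use it.

However, all the two-operator experiments in [1] are instances of

$$
\min_{x\in H}F(x):=f(x)+g(x),\qquad A=\partial g,\quad B=\nabla f.\tag{1.2}
$$

Here, and throughout the paper, $g$ is proper, lower semicontinuous and convex, $f$ is convex with $L$-Lipschitz gradient, and $F$ has a minimizer. We ask how large the step size and the inertia can be for this class.

Without inertia, convergence was proved in [3] for $\lambda L<1/3$. The preprint of [3] conjectured the bound $1/2$, which fails for general monotone operators (Remark 4.2). The three-operator analyses in [4] and [5, Proposition 3.5] do not go beyond $1/3$ when the third operator vanishes. Shehu [6] recently showed that $1/2$ is sharp for the forward-reflected-backward method, where the correction is made inside the resolvent.

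For the accelerated forward-backward method, convergence of the iterates and the rate $o(1/n^2)$ were established in [7, 8]. When $g=0$, (1.1) is a gradient-corrected momentum scheme of the kind studied in [9]. The accelerated Douglas-Rachford method of [10] requires one function to be quadratic. We know of no sharp step-size bound or accelerated rate for (1.1) on the class (1.2).

Let $\sigma_*=1.9559\ldots$ be the real root of $\sigma^3+\sigma^2+7\sigma-25$, and put

$$
\ell_*:=\frac{\sigma_*}{\sigma_*+2}=0.49443\ldots
$$

For $0\le\alpha<1$, let $\Lambda(\alpha)$ be the largest number such that $0<\lambda L<\Lambda(\alpha)$ guarantees weak convergence of $(x_n)$ to a minimizer. The guarantee must hold for every problem (1.2), all starting points and every non-decreasing $(\alpha_n)\subset[0,\alpha]$. We prove that, for some $\alpha_0<1$,

$$
\begin{aligned}
&\Lambda(\alpha)=\tfrac12 &&\text{for }0\le\alpha\le0.99,\\
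&\ell_*\le\Lambda(\alpha)\le\tfrac12 &&\text{for }0\le\alpha<1,\\
&\Lambda(\alpha)\le0.499 &&\text{for }\alpha_0\le\alpha<1.
\end{aligned}\tag{1.3}
$$

Thus the conjectured constant $1/2$ is exact for convex minimization over almost the whole inertial range, but not over all of it. Near $\alpha=1$, the step-size bound of [1] can be multiplied by $2.96$ but not by $3$. For $\alpha_n=(n-1)/(n+c-1)$ with $c>3$, we also prove the rate $o(1/n^2)$ when $\lambda L<\ell_*$, and nonconvergence on an example with $\lambda L=0.499$.

Several of our tools have earlier sources. Geometrically weighted subgradient inequalities, checked on the unit circle, come from Zames–Falb multipliers and their use in optimization [11, 12]. The weights in Section 3 follow [8, 13]. Cycles built from roots of unity and distances to polytopes were used for the heavy-ball method in [14]. Our cycle superposes three frequencies and uses two polytopes.

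Section 2 treats inertia bounded away from one, and Section 3 treats Nesterov-type inertia. Section 4 contains the counterexamples.

## 2. Inertia bounded away from one

We begin with two known tools.

**Lemma 2.1** (Opial; see [15]). *Let $C\subset H$ be nonempty. Suppose that $\|x_n-x\|$ converges for every $x\in C$, and that every weak sequential cluster point of $(x_n)$ lies in $C$. Then $(x_n)$ converges weakly to a point of $C$.*

Let $v_n=(v_n^1,v_n^2)\in H^2$. A *form* in $v_n,\dots,v_{n-j}$ is a fixed real linear combination of inner products of their components. Its *symbol* at $z\in\mathbb C$, $|z|=1$, is the Hermitian form in $\xi\in\mathbb C^2$ obtained by substituting $v_n=z^n\xi$ and $\langle a,b\rangle=\operatorname{Re}(a\bar b)$.

**Lemma 2.2.** *Let $\Psi_n$ be a form in $v_n,v_{n-1},v_{n-2}$ whose symbol is positive definite for every $|z|=1$. Then there are $\delta\in(0,1]$ and a form $Z_n$ in $v_n,v_{n-1}$ such that, for all sequences,*

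$$
\Psi_n\ge\Delta Z_n+\delta R_n,\qquad R_n:=\|v_n\|^2+\|v_{n-1}\|^2+\|v_{n-2}\|^2 .
$$

*Proof.* By compactness, the symbol of $\Psi_n-\delta R_n$ is positive definite for small $\delta$. The matrix Fejér–Riesz theorem [16] states that a positive semidefinite matrix trigonometric polynomial of degree at most two equals $\Gamma(\bar z)^*\Gamma(\bar z)$ for some $\Gamma(w)=\Gamma_0+\Gamma_1w+\Gamma_2w^2$. Our symbol has real coefficients, so we may take the $\Gamma_k$ real by stacking their real and imaginary parts. Hence

$$
\Psi_n-\delta R_n-\|\Gamma_0v_n+\Gamma_1v_{n-1}+\Gamma_2v_{n-2}\|^2
$$

has zero symbol. Modulo forms of the type $\Delta Z_n$, every form is a combination of the products $\langle v_n^i,v_{n-k}^j\rangle$ with $k\in\{1,2\}$, or with $k=0$ and $i\le j$. Their symbols are linearly independent. Therefore the displayed form equals some $\Delta Z_n$. □

For $\alpha\in[0,1]$, choose $\sigma,\nu,m_0$ as follows.

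| Case | Range of $\alpha$ | $\sigma$ | $\nu$ | $m_0$ |
|---|---|---|---|---|
| (a) | $[0,1/2]$ | $1$ | $1+4\alpha$ | $2$ |
| (b) | $(1/2,0.99]$ | $2$ | $(1+4\alpha)/2$ | $2$ |
| (c) | $(0.99,1]$ | $\sigma_*$ | $\sigma_*$ | $1+2/\sigma_*=1/\ell_*$ |

Put $\rho=(\sigma-1)/2\ge0$ and $\eta=(\nu-1)/2\ge0$, and fix $m>m_0$. The next lemma is purely algebraic. Given arbitrary sequences $(X_n),(Y_n)\subset H$, define

$$
\begin{gathered}
x_n=X_n+\rho\Delta X_n,\qquad y_n=Y_n+\rho\Delta Y_n,\qquad P_n=X_{n+1}+\Delta Y_n,\\
r_n=P_n-x_n=\Delta X_{n+1}-\rho\Delta X_n+\Delta Y_n,
\end{gathered}\tag{2.1}
$$

$$
S_n=\langle\alpha\Delta x_n-\Delta x_{n+1}-y_n-\Delta y_n,\ \Delta P_n\rangle+\langle y_n+\eta\Delta y_n,\ \Delta x_n-m\Delta y_n\rangle .
$$

If $\alpha<1$, set $\kappa=0$ and $v_n=(\Delta X_{n+1},\Delta Y_n)$. If $\alpha=1$, set $\kappa=1$ and $v_n=(\Delta^2X_{n+1},\Delta Y_n)$. Let $R_n$ be as in Lemma 2.2.

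**Lemma 2.3.** *There are $\delta\in(0,1]$ and a form $Z_n$ in $v_n,v_{n-1}$ such that*

$$
U_n:=\langle y_n,r_n\rangle+\frac m2\|y_n\|^2+\frac\kappa2\|\Delta x_{n+1}\|^2+Z_n
$$

*satisfies, for all sequences $(X_n)$ and $(Y_n)$,*

$$
S_n\le-\Delta U_n-\delta R_n\qquad\text{and}\qquad U_n\ge0 .\tag{2.2}
$$

*Proof.* **Step 1: reduction to differences.** We use

$$
\langle y_n,\Delta r_n\rangle=\Delta\langle y_n,r_n\rangle-\langle\Delta y_n,r_{n-1}\rangle,\qquad
2\langle y_n,\Delta y_n\rangle=\Delta\|y_n\|^2+\|\Delta y_n\|^2 .
$$

These give $S_n=-\Delta\big(\langle y_n,r_n\rangle+\frac m2\|y_n\|^2\big)-\Psi_n$, where

$$
\Psi_n=\langle\Delta x_{n+1}-\alpha\Delta x_n,\Delta P_n\rangle+\langle\Delta y_n,\Delta P_n-r_{n-1}-\eta\Delta x_n\rangle+\frac{m\nu}2\|\Delta y_n\|^2 .
$$

This is a form in three consecutive values of $(\Delta X_{n+1},\Delta Y_n)$.

**Step 2: the symbol.** Put $\varepsilon=1-\alpha$ and $\beta=1+\alpha$. Write $z=(1+s)/(1-s)$ with $s$ imaginary, and put $T=-s^2\ge0$. The point $z=-1$ is covered by continuity.

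The operator $Id+\rho\Delta$ multiplies $z^n$ by $(1+\sigma s)/(1+s)\ne0$. We may therefore use coordinates $d,e$ given by $\Delta x_n=dz^n$ and $\Delta y_n=ez^n$. The amplitudes of $\Delta x_{n+1}-\alpha\Delta x_n$, $\Delta P_n$ and $r_{n-1}$ are, respectively,

$$
\frac{\varepsilon+\beta s}{1-s}\,d,\qquad
\frac{(1+s)^2d}{(1-s)(1+\sigma s)}+\frac{2se}{1+\sigma s},\qquad
\frac{(1+s-\rho(1-s))d+(1-s)e}{1+\sigma s}.
$$

Hence the symbol of $\Psi_n$ is $\psi_1|d|^2+\operatorname{Re}(\psi_2e\bar d)+\psi_3|e|^2$, with

$$
\psi_1=\frac{\varepsilon+\big((2-\sigma)\beta+(2\sigma-1)\varepsilon\big)T+\beta\sigma T^2}{(1+T)(1+\sigma^2T)},
$$

$$
\psi_2=\frac{l_0+l_1s+l_2s^2+l_3s^3}{2(1+s)(1+\sigma^2T)},\qquad
\psi_3=\frac{m\nu-2+\sigma(m\sigma\nu+6)T}{2(1+\sigma^2T)},
$$

where

$$
\begin{aligned}
l_0&=\sigma-\nu,& l_1&=\sigma^2+\sigma-\nu-1-4\alpha,\\
l_2&=\sigma^2(1+\nu)-(9-4\alpha)\sigma-1-4\alpha,& l_3&=\sigma(\sigma\nu+7+4\alpha).
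\end{aligned}
$$

The numerator of $\psi_2$ has squared modulus $(l_0-l_2T)^2+T(l_1-l_3T)^2$. Expanding, we obtain

$$
4\psi_1\psi_3-|\psi_2|^2=\frac{\gamma_0+(\gamma_0+32\gamma_1+\gamma_2)T+\gamma_2T^2}{4(1+T)(1+\sigma^2T)},\tag{2.3}
$$

where

$$
\begin{aligned}
\gamma_0&=8\varepsilon(m\nu-2)-(\nu-\sigma)^2,\\
\gamma_1&=\sigma(1+\nu)-2\alpha-\alpha m\nu(\sigma-1),\\
\gamma_2&=8\beta\sigma\nu(m-2)-(1+4\alpha-\sigma\nu)^2 .
\end{aligned}
$$

At $m=m_0$, these three numbers are nonnegative in each case.

- In case (a), $\gamma_0=16\alpha(4-5\alpha)$, $\gamma_1=2+2\alpha$ and $\gamma_2=0$.
- In case (b), $\gamma_1=\varepsilon(3+4\alpha)$ and $\gamma_2=0$. Also $4\gamma_0=-144\alpha^2+184\alpha-41$. This concave function equals $15$ at $\alpha=1/2$ and $0.0256$ at $\alpha=0.99$.
- In case (c), $\gamma_0=8\varepsilon\sigma$, $\gamma_1=\varepsilon\sigma(1+\sigma)$ and $\gamma_2=8\beta\sigma(2-\sigma)-(1+4\alpha-\sigma^2)^2$. The last expression is concave in $\alpha$ and positive at $\alpha=(\sigma^2-1)/4<3/4$. At $\alpha=1$ it equals $-(\sigma-1)(\sigma^3+\sigma^2+7\sigma-25)=0$.

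Passing from $m_0$ to $m$ adds $\frac\nu2(m-m_0)|e|^2$ to the symbol. If $\alpha<1$, then $\psi_1>0$ on the whole circle, so the symbol is positive definite. Lemma 2.2 now gives the first inequality in (2.2).

**Step 3: the case $\alpha=1$.** Here $\eta=\rho$, and

$$
\begin{aligned}
\Delta P_n-\Delta x_{n+1}&=-\rho\Delta^2X_{n+1}+\Delta^2Y_n,\\
\Delta P_n-r_{n-1}-\rho\Delta x_n&=\Delta^2X_{n+1}-\rho(1+\rho)\Delta^2X_n+\Delta^2Y_n-\Delta Y_{n-1},\\
2\langle\Delta^2x_{n+1},\Delta x_{n+1}\rangle&=\Delta\|\Delta x_{n+1}\|^2+\|\Delta^2x_{n+1}\|^2 .
\end{aligned}
$$

Thus $\Psi_n':=\Psi_n-\frac12\Delta\|\Delta x_{n+1}\|^2$ is a form in $v_n,v_{n-1}$.

For $z\ne1$, its symbol is the one in Step 2, written in the coordinates $d'=(1-\bar z)d$ and $e$. By continuity, it is positive semidefinite on the whole circle at $m=m_0$. The coefficient of $|d'|^2$ is

$$
\frac{\psi_1}{|1-\bar z|^2}=\frac{2-\sigma+\sigma T}{2(1+\sigma^2T)},
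$$

which is bounded away from zero because $\sigma_*<2$. The symbol is therefore positive definite for $m>m_0$. Applying Lemma 2.2 to $\Psi_n'$ gives the first inequality in (2.2).

**Step 4: nonnegativity.** The value $U_N$ depends only on the $X_j$ with $j\le N+1$ and the $Y_j$ with $j\le N$. We may therefore redefine the later terms.

For $n=N+1,N+2,\dots$, first choose $Y_n$ so that $m\Delta y_n=\Delta x_n$. Then choose $X_{n+1}$ so that $\Delta P_n=0$. This makes $S_n=0$ for $n>N$, so $U_n$ is non-increasing for $n\ge N$.

Since $P_n+\rho\Delta P_n=x_{n+1}+\Delta y_n$, we have

$$
m\Delta x_{n+1}+\Delta x_n-\Delta x_{n-1}=0\qquad(n\ge N+2).
$$

Both roots of $m\zeta^2+\zeta-1$ lie in $(-1,1)$ because $m>2$. Hence $\Delta x_n$ and $\Delta y_n$ decay geometrically, and so do $\Delta X_n$ and $\Delta Y_n$. In particular, $y_n$ has a limit $y_\infty$, and

$$
U_N\ge\lim_nU_n=\frac m2\|y_\infty\|^2\ge0 .\qquad\square
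$$

We now apply this to the algorithm. Fix any minimizer $\bar x$, and replace $f$ and $g$ by

$$
\lambda\big[f(\bar x+\cdot)-f(\bar x)-\langle\nabla f(\bar x),\cdot\rangle\big]
\quad\text{and}\quad
\lambda\big[g(\bar x+\cdot)-g(\bar x)+\langle\nabla f(\bar x),\cdot\rangle\big].
$$

The translated iterates obey (1.1) with step size one. We may thus assume that $\bar x=0$, that $f,g\ge0$, that $f(0)=g(0)=0$, and that $\nabla f$ is $\ell$-Lipschitz with $\ell=\lambda L$. Writing $y_n=\nabla f(x_n)$, we have

$$
p_n=x_{n+1}+\Delta y_n,\qquad
a_n:=\alpha_n\Delta x_n-\Delta x_{n+1}-y_n-\Delta y_n\in\partial g(p_n).\tag{2.4}
$$

Suppose that $\ell<1/m_0$, and choose $m\in(m_0,1/\ell)$. Define

$$
\begin{aligned}
Y_0&=y_0,& Y_n&=\frac{y_n+\rho Y_{n-1}}{1+\rho}\quad(n\ge1),\\
X_2&=p_1-\Delta Y_1,& X_n&=\frac{x_n+\rho X_{n-1}}{1+\rho}\quad(n\ge3).
\end{aligned}
$$

Then (2.1) holds for large $n$. Moreover, $P_1=p_1$, and $P_n+\rho\Delta P_n=p_n$ for $n\ge2$. Finally, put

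$$
\varphi_n=\langle y_n,x_n\rangle-f(x_n)\ge0 .
$$

All constants in $O(\cdot)$ below are independent of $n$.

**Lemma 2.4.** *In this setting there are $E_n\ge0$ and $D_n\ge R_n$ such that, for all large $n$,*

$$
\Delta E_n\le-\delta D_n-(\alpha-\alpha_n)\langle\Delta x_n,\Delta P_n\rangle,\tag{2.5}
$$

$$
E_n+\varphi_n+\Delta\varphi_n\le-\langle\Delta x_{n+1}-\alpha_n\Delta x_n,P_n\rangle-\langle\Delta y_n,r_n\rangle+\frac\kappa2\|\Delta x_{n+1}\|^2+O(D_n),\tag{2.6}
$$

$$
(f+g)(p_n)+\|p_n-x_{n+1}\|^2=O(E_{n-1}+E_n+E_{n+1}).\tag{2.7}
$$

*Proof.* Define $G_1=g(p_1)$ and $G_n+\rho\Delta G_n=g(p_n)$ for $n\ge2$. By convexity and induction, $G_n\ge g(P_n)\ge0$. Therefore

$$
(1+\rho)\Delta G_n=g(p_n)-G_{n-1}\le\langle a_n,p_n-P_{n-1}\rangle=(1+\rho)\langle a_n,\Delta P_n\rangle .
$$

Thus $\mu_n:=\langle a_n,\Delta P_n\rangle-\Delta G_n\ge0$.

Smoothness and convexity of $f$ give the standard inequalities

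$$
\|y_n\|^2\le2\ell f(x_n),\qquad
\Delta f(x_n)\le\langle y_n,\Delta x_n\rangle-\frac m2\|\Delta y_n\|^2,\qquad
m\|\Delta y_n\|^2\le\langle\Delta y_n,\Delta x_n\rangle .
$$

Hence $h_n:=f(x_n)-\frac m2\|y_n\|^2$ satisfies

$$
h_n\ge(1-m\ell)f(x_n)\ge0,\qquad
\Delta h_n\le\langle y_n+\eta\Delta y_n,\Delta x_n-m\Delta y_n\rangle .
$$

Set $E_n=G_n+h_n+U_n$ and $D_n=R_n+\mu_n$. By (2.4),

$$
\Delta(G_n+h_n)\le S_n-\mu_n-(\alpha-\alpha_n)\langle\Delta x_n,\Delta P_n\rangle .
$$

Lemma 2.3 now gives (2.5), together with $E_n\ge G_n+h_n\ge0$.

Next, $g(p_n)\le\langle a_n,p_n\rangle$, so $G_n=g(p_n)-\rho\Delta G_n\le\langle a_n,P_n\rangle+\rho\mu_n$. Consequently,

$$
\begin{aligned}
E_n+\varphi_n&=G_n+\langle y_n,P_n\rangle+\frac\kappa2\|\Delta x_{n+1}\|^2+Z_n\\
&\le\langle a_n+y_n,P_n\rangle+\frac\kappa2\|\Delta x_{n+1}\|^2+O(D_n).
\end{aligned}
$$

Convexity of $f$ gives $\Delta\varphi_n\le\langle\Delta y_n,x_n\rangle$. Adding this inequality and using (2.4) proves (2.6).

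Finally, $g(p_n)\le(1+\rho)G_n$, and both $f(x_n)$ and $\|y_n\|^2$ are $O(h_n)$. Since $p_n-x_{n+1}=\Delta y_n$ and

$$
f(p_n)\le f(x_{n+1})+\langle y_{n+1},\Delta y_n\rangle+\frac\ell2\|\Delta y_n\|^2,
$$

we obtain (2.7). □

We can now prove the first convergence result.

**Theorem 2.1.** *Apply (1.1) to (1.2), with $(\alpha_n)$ nonnegative and non-decreasing with limit $\alpha<1$. Assume that either*

1. *$\alpha\le0.99$ and $0<\lambda L<1/2$, or*
2. *$0<\lambda L<\ell_*$.*

*Then $(x_n)$ and $(p_n)$ converge weakly to the same minimizer, and $F(p_n)-\min F=o(1/n)$.*

*Proof.* In both cases $\lambda L<1/m_0$, so Lemma 2.4 applies with $\kappa=0$. The vectors $\Delta x_n$, $\Delta x_{n+1}$, $\Delta y_n$, $\Delta P_n$ and $r_n$ are all $O(\sqrt{D_n})$. Since $\alpha_n\to\alpha$, (2.5) gives $\Delta E_n\le-\frac\delta2D_n$ for large $n$. Thus $E_n$ is eventually non-increasing, and $\sum D_n<\infty$.

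Put $\omega_n=\|x_n\|^2$ and $W_n=\frac12(\omega_{n+1}-\alpha_n\omega_n)$. Since $P_n=x_n+r_n$ and $\Delta\alpha_n\ge0$,

$$
\langle\Delta x_{n+1}-\alpha_n\Delta x_n,P_n\rangle
=\tfrac12(\Delta\omega_{n+1}-\alpha_n\Delta\omega_n)+O(D_n)\ge\Delta W_n-O(D_n).
$$

Hence (2.6) becomes

$$
E_n+\varphi_n+\Delta(W_n+\varphi_n)\le O(D_n).\tag{2.8}
$$

It follows that $W_n$ is bounded above. Because $\alpha_n\le\alpha<1$, the sequence $(\omega_n)$ is bounded, so $W_n$ is also bounded below. Now (2.8) shows that $\sum(E_n+\varphi_n)<\infty$ and that $W_n+\varphi_n$ converges. Thus $\omega_{n+1}-\alpha\omega_n$ converges, and therefore $\omega_n$ converges.

Summability and eventual monotonicity give $E_n=o(1/n)$. By (2.7), we obtain the stated rate and $p_n-x_{n+1}\to0$. By weak lower semicontinuity of $F$, every weak cluster point of $(x_n)$ is a minimizer. The minimizer $\bar x$ was arbitrary, so Lemma 2.1 completes the proof. □

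## 3. Inertia tending to one

The hypothesis $\alpha<1$ of [1] excludes Nesterov-type parameters. For problem (1.2), such parameters can be used, and they accelerate the algorithm.

**Theorem 3.1.** *Apply (1.1) to (1.2), with*

$$
\alpha_n=\frac{n-1}{n+c-1},\qquad c>3,\qquad 0<\lambda L<\ell_* .
$$

*Then $(x_n)$ and $(p_n)$ converge weakly to the same minimizer, and $F(p_n)-\min F=o(1/n^2)$.*

*Proof.* We use Lemma 2.4 with $\alpha=\kappa=1$. Put

$$
\tau_n=n+c-1,\qquad d_n=\Delta x_{n+1},\qquad \Theta_n=n^2D_n+n\|d_n\|^2 .
$$

By (2.1) and the definition of $v_n$,

$$
\|\Delta d_n\|+\|\Delta P_n-d_n\|+\|\Delta y_n\|=O(\sqrt{D_n}),\qquad
\|r_n\|=O(\|d_n\|+\sqrt{D_n}).
$$

Each of $nD_n$, $n\sqrt{D_n}\,\|d_n\|$ and $\|d_n\|^2$ is at most $n^{-1/2}\Theta_n$. Since $1-\alpha_n=c/\tau_n$, (2.5) yields

$$
n^2\Delta E_n\le-\delta n^2D_n-cn\|d_n\|^2+O(n^{-1/2}\Theta_n).\tag{3.1}
$$

In particular, $E_n$ is eventually non-increasing.

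Define

$$
u_n=\tau_n(d_n-\alpha_nd_{n-1})=(n-1)\Delta d_n+cd_n,\qquad
W_n=n\langle d_n,x_{n+1}\rangle+\frac{c-1}2\|x_{n+1}\|^2 .
$$

Direct expansion gives

$$
\Delta W_n=\langle u_n,x_{n+1}\rangle+(n-1)\langle d_{n-1},d_n\rangle-\frac{c-1}2\|d_n\|^2 .
$$

As $P_n=x_{n+1}+r_n-d_n$, it follows that

$$
-\langle u_n,P_n\rangle=-\Delta W_n+n\|d_n\|^2+O(n^{-1/2}\Theta_n).
$$

Multiply (2.6) by $\tau_n$, and use $\tau_n\Delta\varphi_n=\Delta(\tau_{n+1}\varphi_n)-\varphi_n$. We obtain

$$
\tau_nE_n+(\tau_n-1)\varphi_n+\Delta(W_n+\tau_{n+1}\varphi_n)\le\frac32n\|d_n\|^2+O(n^{-1/2}\Theta_n).\tag{3.2}
$$

Choose $b\in(2,2c/3)$, and set

$$
V_n=(n+1)^2E_n+b(W_n+\tau_{n+1}\varphi_n).
$$

We have $\Delta\big((n+1)^2E_n\big)=n^2\Delta E_n+(2n+1)E_n$. Therefore (3.1) and (3.2) provide $\delta'>0$ such that

$$
\Delta V_n\le-\delta'(\Theta_n+nE_n+n\varphi_n)\qquad\text{for all large }n.\tag{3.3}
$$

With $\omega_n=\|x_n\|^2$, we also have

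$$
2W_n=n\Delta\omega_{n+1}+n\|d_n\|^2+(c-1)\omega_{n+1}.\tag{3.4}
$$

Suppose that $V_N<0$ at an index from which (3.3) holds. Then $bW_n\le V_N$ for $n\ge N$, and (3.4) gives $\Delta\omega_{n+1}\le2V_N/(bn)$. Summing contradicts $\omega_n\ge0$. Hence $V_n\ge0$ for large $n$. It follows that $V_n$ converges and

$$
\sum(\Theta_n+nE_n+n\varphi_n)<\infty .
$$

Since $E_n$ is eventually non-increasing, $n^2E_n\to0$. Now (2.7) gives the rate and $p_n-x_{n+1}\to0$.

Also $n\varphi_n\to0$ and $n\|d_n\|^2\to0$, so $W_n$ converges. By (3.4),

$$
\omega_{n+1}=\Big(1-\frac{c-1}{\tau_n}\Big)\omega_n+\frac{c-1}{\tau_n}\cdot\frac{2W_n-n\|d_n\|^2}{c-1}.
$$

The last fraction converges and $\sum1/\tau_n=\infty$, so $\omega_n$ converges. We conclude by Lemma 2.1, as in Theorem 2.1. □

## 4. Counterexamples

### 4.1. Convex minimization problems

**Example 4.1.** Take $H=\mathbb R$, $g=\iota_{\{0\}}$ and $f(x)=Lx^2/2$. For any inertial parameters, (1.1) reads

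$$
x_{n+1}=-\ell(x_n-x_{n-1}),\qquad \ell=\lambda L .
$$

If $\ell\ge1/2$, then $\zeta^2+\ell\zeta-\ell$ has a root $\zeta\le-1$, and the orbit $x_n=\zeta^n$ does not converge. Thus the step-size range in Theorem 2.1(1) is exact.

### 4.2. Convex feasibility problems

Example 4.1 does not depend on the inertia, which suggests that $1/2$ might be the threshold for every $\alpha<1$. This is false, even for the feasibility model used in [1, Example 4.2].

**Theorem 4.1.** *There are intersecting polytopes $K,Q\subset\mathbb R^5$ and a number $\alpha_0<1$ with the following property. Let*

$$
g=\iota_K,\qquad f=\tfrac12\operatorname{dist}(\cdot,Q)^2,\qquad L=1,\qquad \lambda=0.499 .
$$

*For every $(\alpha_n)\subset[0,1]$ with $\alpha_n\ge\alpha_0$ for all large $n$, there are starting points for which $(x_n)$ is eventually periodic and not convergent, and*

$$
\liminf_nF(p_n)>\min F=0 .
$$

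*Proof.* **Step 1: the orbit.** Identify $\mathbb R^5$ with $\mathbb R\times\mathbb C\times\mathbb C$. Put $m=1/\lambda=2+2/499$. Let $N$ be a large multiple of $6$, and put $\theta=2\pi/N$. Define the $N$-periodic sequences

$$
x_n=(\xi_jz_j^n)_{j=1}^3,\qquad y_n=(\upsilon_jz_j^n)_{j=1}^3
$$

by the following data.

| $j$ | $z_j$ | $\xi_j$ | $\upsilon_j$ |
|---|---|---|---|
| 1 | $-1$ | $41$ | $21$ |
| 2 | $e^{2\pi i/3}$ | $9+3\sqrt3\,i$ | $5$ |
| 3 | $e^{i\theta}$ | $\sqrt{239}/\theta^2$ | $(107+22.5\,i\theta)/\sqrt{239}$ |

Set

$$
p_n=x_{n+1}+\Delta y_n,\qquad a_n=-\Delta^2x_{n+1}-y_n-\Delta y_n,\qquad q_n=x_n-my_n .
$$

With $u_j=1-\bar z_j$, their amplitudes are

$$
\hat p_j=z_j\xi_j+u_j\upsilon_j,\qquad
\hat a_j=|u_j|^2\xi_j-(1+u_j)\upsilon_j,\qquad
\hat q_j=\xi_j-m\upsilon_j .
$$

The following quantities do not depend on $n$:

$$
\begin{aligned}
\mathcal G(k)&:=\langle a_n,p_n-p_{n-k}\rangle=\sum_j\operatorname{Re}\big[\hat a_j\overline{\hat p_j}\,(1-z_j^k)\big],\\
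\mathcal F(k)&:=\langle y_n,q_n-q_{n-k}\rangle=\sum_j\operatorname{Re}\big[\upsilon_j\overline{\hat q_j}\,(1-z_j^k)\big].
\end{aligned}
$$

We claim that, for large $N$,

$$
\mathcal G(k)>0\quad\text{and}\quad\mathcal F(k)>0\qquad\text{whenever }N\nmid k.\tag{4.1}
$$

**Step 2: the two fast components.** We have

$$
\hat p_1=1,\qquad\hat a_1=101,\qquad
\hat p_2=-1.5+5.5\sqrt3\,i,\qquad\hat a_2=14.5+6.5\sqrt3\,i .
$$

Hence

$$
\begin{aligned}
\hat a_1\overline{\hat p_1}&=101,&\hat a_2\overline{\hat p_2}&=85.5-89.5\sqrt3\,i,\\
\upsilon_1\overline{\hat q_1}&=861-441m,&\upsilon_2\overline{\hat q_2}&=45-25m-15\sqrt3\,i .
\end{aligned}
$$

Together, these two components contribute the following amounts.

| $k \bmod 6$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| to $\mathcal G(k)$, exactly | $0$ | $196$ | $262.5$ | $202$ | $-6$ | $464.5$ |
| to $\mathcal F(k)$, at least | $0$ | $-75.7$ | $14.8$ | $-45.6$ | $-30.2$ | $-30.7$ |

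**Step 3: the slow component.** Note that

$$
|u_3|^2\bar z_3=\theta^2\big(1-i\theta+O(\theta^2)\big),\qquad
(1+u_3)\bar z_3=1-u_3^2=1+O(\theta^2).
$$

Since $\upsilon_3\bar\xi_3=107\theta^{-2}+22.5\,i\theta^{-1}$, we get

$$
\upsilon_3\overline{\hat q_3}=\frac{107}{\theta^2}+\frac{22.5\,i}{\theta}+O(1),\qquad
\hat a_3\overline{\hat p_3}=\frac{132}{\theta^2}-\frac{261.5\,i}{\theta}+O(1).\tag{4.2}
$$

For any $w\in\mathbb C$,

$$
\operatorname{Re}[w(1-e^{ik\theta})]=(1-\cos k\theta)\operatorname{Re}w+\sin(k\theta)\operatorname{Im}w .
$$

Thus, for fixed $k$ and $N\to\infty$, the third component's contribution to $\mathcal F(k)$ tends to $53.5k^2+22.5k$. Its contribution to $\mathcal G(k)$ tends to $66k^2-261.5k$.

The first polynomial equals $76$ at $k=1$ and $31$ at $k=-1$, and it is at least $169$ for $|k|\ge2$. By the table, $\mathcal F(k)$ has a positive limit for every $k\ne0$.

The limits of $\mathcal G(1),\dots,\mathcal G(4)$ are $0.5$, $3.5$, $11.5$ and $4$. For $k\le-1$ or $k\ge5$, the second polynomial is at least $327.5$, so the limit of $\mathcal G(k)$ is again positive. This proves (4.1) for $0<|k|\le13$ and large $N$.

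For $14\le|k|\le N/2$, use $1-\cos k\theta\ge2k^2\theta^2/\pi^2$ and $|\sin k\theta|\le|k|\theta$. By (4.2), for large $N$ both contributions of the third component are at least

$$
20k^2-262|k|\ge252,
$$

uniformly in $k$. This outweighs every negative entry in the table. Periodicity completes the proof of (4.1).

We also need the $n$-independent quantity $\langle y_n,p_n-q_n\rangle$. Its first component exceeds $42$, and its second exceeds $-2.5$. Its third tends to $-31+107^2m/239>64$. We may therefore fix $N$ so that (4.1) holds and

$$
\langle y_n,p_n-q_n\rangle>0 .\tag{4.3}
$$

**Step 4: the polytopes.** Let

$$
K=\operatorname{conv}\{p_1,\dots,p_N\},\qquad Q=\operatorname{conv}\{q_1,\dots,q_N\}.
$$

Both sequences have mean zero over a period, so $0\in K\cap Q$ and $\min F=0$.

By (4.1), $x_n-q_n=my_n\in N_Q(q_n)$. Hence $\Pi_Qx_n=q_n$ and $\lambda\nabla f(x_n)=y_n$.

The finitely many inequalities for $\mathcal G$ are strict. There is therefore $\alpha_0<1$ such that, for all $n$ and all $\alpha_n\in[\alpha_0,1]$,

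$$
x_n+\alpha_n\Delta x_n-y_n-p_n=a_n-(1-\alpha_n)\Delta x_n\in N_K(p_n).
$$

This says that $p_n=\Pi_K(x_n+\alpha_n\Delta x_n-\lambda\nabla f(x_n))$. Thus the periodic sequence satisfies (1.1) at every index with $\alpha_n\ge\alpha_0$. It is not constant. By (4.3), $p_n\notin Q$ for every $n$, so $F(p_n)$ is bounded away from zero.

**Step 5: the initial indices.** Suppose that $\alpha_n\ge\alpha_0$ for $n\ge n_1$. Keep the periodic values for $n\ge n_1-1$, and construct the earlier iterates backwards.

Given $x_n$ and $x_{n+1}$, equation (1.1) holds with $x_{n-1}=x$ exactly when

$$
x=\Pi_Qx+\nabla f(x_n)+m\Big[x_{n+1}-\Pi_K\big(x_n+\alpha_n(x_n-x)-\lambda\nabla f(x_n)\big)\Big].
$$

The right side is a continuous function of $x\in\mathbb R^5$ with bounded range. Brouwer's theorem gives a solution. Finitely many repetitions produce the required $x_0$ and $x_1$. □

**Corollary 4.1.** *The relations (1.3) hold. Moreover, $\ell_*$ cannot be replaced in Theorem 2.1(2) or Theorem 3.1 by any number greater than $0.499$.*

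*Proof.* The lower bounds follow from Theorem 2.1, and $\Lambda(\alpha)\le1/2$ follows from Example 4.1. For the remaining assertions, apply Theorem 4.1 first with $\alpha_1=0$ and $\alpha_n=\alpha\ge\alpha_0$ for $n\ge2$, and then with $\alpha_n=(n-1)/(n+c-1)$. □

**Remark 4.1.** We have not computed $\alpha_0$ or the exact value of $\Lambda$ on $(0.99,1)$. Our results place $\lim_{\alpha\uparrow1}\Lambda(\alpha)$ in $[\ell_*,0.499]$.

### 4.3. Monotone inclusion problems

**Remark 4.2.** The convergence theorems above do not extend to general monotone operators. Two elementary examples in $H=\mathbb C$ show this; we include them for comparison and do not claim them as new.

- Let $\alpha_n=0$, $\lambda A=-i\,Id$ and $\lambda B=-\frac i3Id$. Then $x_n=i^n$ is an orbit with $\lambda L=1/3$. To our recollection, an example of this kind is credited to S. Banert in the journal version of [3].

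- Let $A=0$, $\lambda B=i\ell\,Id$ with $\ell>0$, and $\alpha_n=\alpha$ for $n\ge2$. The characteristic polynomial is $\zeta^2+a\zeta+b$, where $a=-1-\alpha+2i\ell$ and $b=\alpha-i\ell$. If both roots lie in the closed unit disc, the Schur–Cohn test gives $|a-\bar ab|\le1-|b|^2$. However,
$$
|a-\bar ab|^2-(1-|b|^2)^2=\ell^2\big[(1+\alpha)(3\alpha-1)+3\ell^2\big].
$$
The first step is invertible, so for $\alpha\ge1/3$ there is an unbounded orbit at every step size.

Thus [1, Theorem 2.1] is not valid in its stated generality. For the minimization problems on which its algorithm was tested, Theorem 2.1 above proves its conclusion on a larger range of step sizes.
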